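\documentclass[twoside]{article}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\large\bf \noindent THE EXACT SCOPE OF THE WALD--WOLFOWITZ\\ THEOREM FOR FINITELY MANY HYPOTHESES}

\vspace*{10mm}

{\small\noindent
For two simple hypotheses, Wald's test minimizes both average sample numbers at once. We determine when this is possible for $k$ distributions of independent and identically distributed observations, assuming only finite Kullback--Leibler numbers. Tests that minimize all $k$ average sample numbers under arbitrarily small bounds on the individual error probabilities exist if and only if the distributions split into pairs whose log-likelihood ratios are proportional to one statistic. In particular, they do not exist when $k$ is odd. The same criterion applies to procedures with any finite set of decisions. If the bounds are imposed on the total error probabilities or on Bayesian risks, no model with $k\geq3$ has such tests. Finally, when all individual error probabilities are bounded by $\alpha$, one test attains all $k$ minima to within $O(\alpha\log(1/\alpha))$, and this order cannot be improved in general.

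\smallskip\noindent {\sl Keywords:} sequential analysis, multiple hypotheses, average sample number, Wald--Wolfowitz theorem, Lagrange multipliers, optimal stopping, existence of uniformly optimal procedures\par}

\section{\normalsize INTRODUCTION}\label{s1}

Let $X_1,X_2,\dots$ be independent observations whose common density, with respect to a measure $\mu$, is one of $f_1,\dots,f_k$, $k\geq2$. We write $P_i$ and $E_i$ for probability and expectation under $f_i$. Our only assumption on the model is that
\begin{equation}\label{KL}
0<I_{ij}=E_i\log\frac{f_i(X_1)}{f_j(X_1)}<\infty,\qquad i\neq j.
\end{equation}
The $k$ distributions are then equivalent, and we take all the densities to be positive.

Let $\mathscr F_n=\sigma(U,X_1,\dots,X_n)$, where $U$ is an independent uniform variable used for randomization. A {\em procedure} is a pair $(\tau,\delta)$. Here $\tau\geq1$ is a stopping time, almost surely finite under every $P_i$, and $\delta$ is an $\mathscr F_\tau$-measurable decision with values in a finite set $\mathscr D$. The {\em operating characteristic} of the procedure is the matrix $p$ with entries
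$$
p_{il}=P_i(\delta=l),\qquad i=1,\dots,k,\quad l\in\mathscr D.
$$

Novikov \cite{Nov10} characterized the procedures that minimize an average sample number weighted by one distribution $\pi_2$, under bounds on risks weighted by another distribution $\pi_1$. In our setting, this means minimizing $\sum_i\pi_2(i)E_i\tau$ under restrictions on $p$. We ask when the choice of $\pi_2$ does not matter.

Let us call a procedure {\em uniformly optimal} in a class if it minimizes each of $E_1\tau,\dots,E_k\tau$ in that class. Let us call it {\em uniformly fastest} if it is uniformly optimal among the procedures with the same operating characteristic. A procedure that is uniformly optimal under any restrictions on $p$ is uniformly fastest.

The main case is that of {\em tests}, for which $\mathscr D=\{1,\dots,k\}$. The usual classes of tests are defined by one of the following systems:
\begin{align}
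p_{il}&\leq\alpha_{il},\qquad i\neq l,\label{c1}\\
\textstyle\sum_{l:\,l\neq i}p_{il}&\leq\alpha_i,\qquad\, i=1,\dots,k,\label{c2}\\
\textstyle\sum_{i:\,i\neq l}w_{il}p_{il}&\leq\beta_l,\qquad\; l=1,\dots,k,\label{c3}\\
\textstyle\sum_{i\neq l}w_{il}p_{il}&\leq\beta.\label{c4}
\end{align}
Here $\alpha_{il},\alpha_i\in(0,1)$, $\beta_l,\beta>0$, and the $w_{il}$ are fixed positive weights.

For $k=2$ the answer is classical. A sequential probability ratio test (SPRT) stops when the log-likelihood ratio leaves an interval $(a,b)$, $a<0<b$, and accepts the more likely hypothesis. The Wald--Wolfowitz theorem \cite{WW} (see also \cite{BW}) says that any test, randomized or not, whose two error probabilities do not exceed those of the SPRT has an average sample number at least as large under both hypotheses.

Sequential tests of three or more hypotheses go back to Sobel and Wald \cite{SW} and Armitage \cite{Arm}. Lorden \cite{Lor77} proved, under a second moment condition, that a matrix version of the SPRT attains all $k$ minima to within $o(1)$ among the tests with no larger error probabilities, as these tend to zero. See \cite{BT} for a survey and \cite{LS} for recent asymptotic results. Exact solutions are known for one average sample number, or one weighted sum, at a time \cite{Nov09,Nov10}. Dragalin, Tartakovsky and Veeravalli \cite{DTV} pointed out that for $k\geq3$ it is not clear whether a uniformly optimal test exists at all. In \cite{Nov22}, the lack of a known generalization of the Wald--Wolfowitz theorem is given as the reason for working with weighted sums.

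The answer depends on the following property. We say that the model is {\em paired} if there is a statistic $Y$ such that every $i$ has a {\em partner} $j\neq i$ with
\begin{equation}\label{pair}
\log(f_j/f_i)=s_iY\quad\mu\mbox{-almost everywhere, for some number } s_i.
\end{equation}
The function $s\mapsto E_ie^{sY(X_1)}$ is strictly convex where it is finite, and equals $1$ at $s=0$ and at $s=s_i$. So, for a given $Y$, the partner is unique, and $k$ must be even. For example, normal distributions with a common variance are paired if and only if the set of their means is symmetric about a point not belonging to it.

We prove that the Wald--Wolfowitz theorem extends to paired models and to no others. In a model that is not paired, the average sample numbers of uniformly fastest procedures are bounded in terms of the model and the size of $\mathscr D$, so these procedures cannot have small errors.

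The positive half of this statement is easy. It rests on the old observation that one stopping rule can be an SPRT for several pairs of parameters (see Girshick \cite{Gir} and Lechner \cite{Lec}). The new part is the converse, and its proof has two steps. First, a uniformly fastest procedure can continue only while every hypothesis has a rival of comparable likelihood. If the model is not paired, this keeps the vector of log-likelihoods near a set of codimension at least two. Second, a procedure that takes many observations has to reach a level surface of a value function on which it cannot stop. Along this surface, the observations can carry it arbitrarily far from that set.

In Section 2, we pass to $k$ optimal stopping problems and obtain estimates that do not depend on the Lagrange multipliers. The two steps above are carried out in Section 3. Section 4 contains the existence criterion (Theorem \ref{t1} and Corollary \ref{cor}) and shows that in the classes (\ref{c2})--(\ref{c4}) pairing does not help (Theorem \ref{t2}). In Section 5, we find how closely one test can approach all the minima (Theorem \ref{t3}).

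\section{\normalsize REDUCTION TO OPTIMAL STOPPING PROBLEMS}\label{s2}

Let $\xi_n\in\mathbb R^k$ have coordinates $\xi_n(j)=\log[f_j(X_n)/f_1(X_n)]$, and let $Z_0=0$, $Z_n=\xi_1+\dots+\xi_n$. For $z\in\mathbb R^k$ put
$$
\|z\|=\max_jz(j)-\min_jz(j).
$$
By (\ref{KL}), $\gamma=\max_iE_i\|\xi_1\|<\infty$. For any procedure,
\begin{equation}\label{LR}
P_j(G)=E_i\big[e^{Z_\tau(j)-Z_\tau(i)};G\big],\qquad G\in\mathscr F_\tau.
\end{equation}
Thus, for events in $\mathscr F_n$ or $\mathscr F_\tau$, the words ``almost surely'' (a.s.) and ``with positive probability'' mean the same under all $P_i$.

Let $\rho=\max_{i\neq j}\int\sqrt{f_if_j}\,d\mu<1$. By Markov's inequality,
\begin{equation}\label{hel}
P_i\big(Z_n(j)-Z_n(i)\geq-t\big)\leq e^{t/2}\rho^n,\qquad j\neq i.
\end{equation}
In particular, the maximum likelihood test based on $n$ observations has $p_{il}\leq\rho^n$ for $l\neq i$. In the other direction, we have Wald's inequality (see \cite{Sim}): for any procedure and any $\mathscr D'\subset\mathscr D$,
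\begin{equation}\label{wald}
I_{ij}E_i\tau\geq\sum_lp_{il}\log\frac{p_{il}}{p_{jl}}\geq P_i(\delta\in\mathscr D')\log\frac1{P_j(\delta\in\mathscr D')}-\log2.
\end{equation}

By a {\em multiplier matrix} we mean a non-negative matrix $\lambda=(\lambda_{jl})$, $j=1,\dots,k$, $l\in\mathscr D$, with a zero in every row. Given $i$ and $\lambda$, let
$$
L_i(\tau,\delta)=E_i\tau+\sum_{j,l}\lambda_{jl}p_{jl}.
$$
Theorem 1 of \cite{Nov10} shows that minimizing a Lagrange function is sufficient for conditional optimality. We need necessity, which follows from a standard convexity argument (cf.\ \cite{Lor80}).

\begin{lemma}\label{l1}
{\rm i)} Let $(\tau,\delta)$ be uniformly fastest, and let every decision in $\mathscr D$ have positive probability. Then for each $i$ there is a multiplier matrix for which $(\tau,\delta)$ minimizes $L_i$ over all procedures.

{\rm ii)} Write any of the systems {\rm(\ref{c1})--(\ref{c4})} as $W_s(p)\leq b_s$, and let $N_i$ be the infimum of $E_i\tau$ in the corresponding class. For each $i$ there are $\nu_s\geq0$ such that the infimum of $L_i=E_i\tau+\sum_s\nu_sW_s(p)$ over all tests equals $N_i+\sum_s\nu_sb_s$. In particular, a test of the class with $E_i\tau=N_i$ minimizes $L_i$.
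\end{lemma}

{\bf Proof.} i) For a stochastic matrix $p'$, let $N_i(p')$ be the infimum of $E_i\tau'$ over the procedures with operating characteristic $p'$. Procedures can be mixed by an initial randomization, so this function is convex.

It is finite whenever all entries of $p'$ are positive. Indeed, the operating characteristic $Q_n$ of the maximum likelihood test tends to the identity matrix, so $Q_n^{-1}p'$ is a stochastic matrix for large $n$. Randomizing the decision of that test according to $Q_n^{-1}p'$, we obtain $p'$.

Therefore $N_i(\cdot)$ has a subgradient $-\lambda$ at $p$. Since $E_i\tau=N_i(p)$, this says that $(\tau,\delta)$ minimizes $L_i$. Subtracting from each row of $\lambda$ its least entry changes $L_i$ only by a constant.

ii) As a function of the positive bounds $b_s$, $N_i$ is finite, convex and non-increasing. Let $-\nu$ be a subgradient at the given bounds. For any test and any $\varepsilon>0$,
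$$
E_i\tau\geq N_i-\sum_s\nu_s(W_s(p)+\varepsilon-b_s).
$$
Hence $\inf L_i\geq N_i+\sum_s\nu_sb_s$. Tests of the class give the opposite inequality. $\Box$

\medskip
For the rest of this section, fix $i$ and a multiplier matrix $\lambda$. Let
$$
c_l=\lambda_{il},\qquad h_l(z)=\sum_{j\neq i}\lambda_{jl}e^{z(j)-z(i)},\qquad g_l=c_l+h_l,\qquad g=\min_lg_l.
$$
By (\ref{LR}), $L_i(\tau,\delta)=E_i[\tau+g_\delta(Z_\tau)]$. Define
$$
v(z)=\inf_{\sigma\geq0}E_i[\sigma+g(z+Z_\sigma)],\qquad q(z)=\inf_{\sigma\geq1}E_i[\sigma+g(z+Z_\sigma)].
$$
The infima are over stopping times with $E_i\sigma<\infty$; these need not be finite under the other hypotheses.

Using the decision whose multiplier is zero for the most likely hypothesis, we see that $E_ig(z+Z_n)\to0$. Replacing $\sigma$ by $\min\{\sigma,n\}$ increases the expectations above by at most $E_ig(z+Z_n)$, so both infima may be restricted to bounded stopping times. This is the truncatability of \cite[Corollary 1]{Nov10}. Backward induction and passage to the limit, as in \cite[Sections 3 and 4]{Nov10}, now give
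\begin{equation}\label{bell}
v=\min\{g,q\},\qquad q(z)=1+E_iv(z+\xi_1),\qquad \inf L_i=q(0).
\end{equation}

The constant in the next lemma depends on the model only. This uniformity in $\lambda$ is what the rest of the article relies on.

\begin{lemma}\label{l2}
Let $A=3k/(1-\rho)$. For all $z,y\in\mathbb R^k$ and $l\in\mathscr D$,
\begin{equation}\label{stopb}
g_l(z)-v(z)\geq(h_l(z)-A)/2
\end{equation}
and
\begin{equation}\label{lip}
v(z+y)-v(z)\leq A\max_j\,(y(j)-y(i)).
\end{equation}
In particular, $|v(z+y)-v(z)|\leq A\|y\|$. Moreover, $v(z+y)\leq v(z)$ if $y(i)$ is the largest coordinate of $y$, and $v(z+y)\geq v(z)$ if it is the smallest.
\end{lemma}

{\bf Proof.} Let $T$ be the first $n$ such that $Z_n(j)-Z_n(i)\leq-\log2$ for all $j\neq i$. By (\ref{hel}), $E_iT\leq A/2$. Stopping at $T$ gives $v(z)\leq A/2+c_l+h_l(z)/2$, which is (\ref{stopb}).

Write $v(z)=\tilde v(x)$, where $x=(e^{z(j)-z(i)})_{j\neq i}$. The function $\tilde v$ is concave and non-decreasing in each coordinate, being an infimum of such functions. Waiting until $T$ and then applying to the subsequent observations a nearly optimal rule for $x/2$, we get
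$$
\tilde v(x)\leq A/2+\tilde v(x/2).
$$
By concavity, $\tilde v(tx)-\tilde v(x)\leq A(t-1)$ for all $x$ and all $t\geq1$. Applying this $n$ times with $t^{1/n}$ and letting $n\to\infty$, we obtain $\tilde v(tx)-\tilde v(x)\leq A\log t$. Together with monotonicity, this gives (\ref{lip}). The remaining statements follow by applying (\ref{lip}) to $(z,y)$ and to $(z+y,-y)$. $\Box$

\begin{lemma}\label{l3}
For any procedure with $E_i\tau<\infty$,
\begin{equation}\label{regret}
L_i(\tau,\delta)-q(0)=E_i\sum_{n=1}^{\tau-1}(q-v)(Z_n)+E_i(g_\delta-v)(Z_\tau).
\end{equation}
If the procedure minimizes $L_i$, then a.s.
\begin{equation}\label{cont}
v(Z_n)=q(Z_n)\leq g(Z_n)\quad\mbox{on }\{\tau>n\},\quad n\geq1,
\end{equation}
\begin{equation}\label{stop}
v(Z_\tau)=g(Z_\tau)=c_\delta+h_\delta(Z_\tau),\qquad h_\delta(Z_\tau)\leq A.
\end{equation}
\end{lemma}

{\bf Proof.} By Lemma \ref{l2} and Wald's identity, $E_i\sum_{n<\tau}|v(Z_{n+1})-v(Z_n)|\leq A\gamma E_i\tau<\infty$. We may therefore condition term by term, and (\ref{bell}) gives
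$$
E_iv(Z_\tau)-v(0)=E_i\sum_{n=0}^{\tau-1}\big(q(Z_n)-1-v(Z_n)\big).
$$
This is equivalent to (\ref{regret}). All terms on the right-hand side of (\ref{regret}) are non-negative, so for a minimizer they vanish a.s. The inequality in (\ref{stop}) then follows from (\ref{stopb}). $\Box$

\section{\normalsize STOPPING RULES OPTIMAL UNDER EVERY HYPOTHESIS}\label{s3}

Throughout this section, $(\tau,\delta)$ is a procedure that, for every $i$, minimizes $L_i$ with some multiplier matrix $\lambda^{(i)}$. When necessary, the functions of Section 2 carry the same superscript. Let $\Lambda=\max_i\sum_{j,l}\lambda^{(i)}_{jl}$, and let $\varepsilon>0$ be a lower bound for all positive entries of these matrices. The constants $M_0$ and $M$ below may depend on the multipliers.

\begin{lemma}\label{l4}
There is $M_0\in[0,\infty)$ such that, for all $n\geq1$, a.s.\ on $\{\tau>n\}$:

{\rm i)} the two largest coordinates of $Z_n$ differ by at most $M_0$;

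{\rm ii)} there is $l\in\mathscr D$ such that $h^{(i)}_l(Z_n)\leq Ae^{M_0}$ for all $i$.
\end{lemma}

{\bf Proof.} Let $t=\log(1+\Lambda)$, and suppose that $z(i)\geq z(j)+t$ for all $j\neq i$. Taking $l$ with $\lambda^{(i)}_{il}=0$, we get $g^{(i)}(z)\leq\Lambda e^{-t}<1\leq q^{(i)}(z)$. By (\ref{cont}), the procedure a.s.\ does not continue at such points. This gives i) for any $M_0\geq t$.

By the law of large numbers, there are $n'\geq1$ and $M_0\geq t$ such that each of the events
$$
H_m=\Big\{\min_{j\neq m}\big(Z_{n'}(m)-Z_{n'}(j)\big)\geq t,\quad\max_{s\leq n'}\|Z_s\|\leq M_0\Big\},\qquad m=1,\dots,k,
$$
has positive probability. Let $\tau>n$, and let $Z_n(m)$ be a largest coordinate of $Z_n$. With positive conditional probability given $\mathscr F_n$, the next $n'$ increments satisfy the conditions defining $H_m$. In that case, a.s., $\tau\leq n+n'$ and $\|Z_\tau-Z_n\|\leq M_0$. By (\ref{stop}) we then have
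$$
h^{(i)}_\delta(Z_n)\leq e^{M_0}h^{(i)}_\delta(Z_\tau)\leq Ae^{M_0}\quad\mbox{for all } i.
$$
Since the event in ii) belongs to $\mathscr F_n$, it must hold a.s.\ on $\{\tau>n\}$. $\Box$

\medskip
The next lemma shows that every hypothesis, however unlikely, has a close rival as long as sampling continues. Let
$$
\iota(z)=\max_i\min_{j\neq i}|z(j)-z(i)|.
$$

\begin{lemma}\label{l5}
There is $M<\infty$ such that $\iota(Z_n)\leq M$ a.s.\ on $\{\tau>n\}$, for all $n\geq1$.
\end{lemma}

{\bf Proof.} Take $M>0$ so large that
\begin{equation}\label{M}
\varepsilon e^M>Ae^{M_0},\qquad \varepsilon e^{M/2}\geq\Lambda,\qquad \Lambda e^{-M}+2\gamma\Lambda(\Lambda+1)/M<1.
\end{equation}
Let $z$ have property ii) of Lemma \ref{l4}, and suppose that, for some $i$, $|z(j)-z(i)|>M$ for all $j\neq i$. We work with the $i$-th problem and omit the superscript. By (\ref{cont}), it suffices to prove that $g(z)<q(z)$.

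Call a decision $l$ {\em free} if $\lambda_{jl}=0$ for every $j$ with $z(j)>z(i)$. By the first inequality in (\ref{M}), the decision given by property ii) is free. Let $c\leq\Lambda$ be the least value of $c_l$ over the free decisions. Then
$$
g(z)\leq c+\Lambda e^{-M}.
$$

Now let $\sigma\geq1$ be a stopping time with $E_i\sigma\leq\Lambda+1$. By Wald's identity and Markov's inequality, $P_i(\|Z_\sigma\|>M/2)\leq2\gamma(\Lambda+1)/M$. If $\|Z_\sigma\|\leq M/2$, then $g(z+Z_\sigma)\geq c$: a free decision costs at least $c$, and any other decision costs at least $\varepsilon e^{M/2}\geq c$. Hence
$$
E_i[\sigma+g(z+Z_\sigma)]\geq1+c-2\gamma\Lambda(\Lambda+1)/M.
$$
The same bound is trivial if $E_i\sigma>\Lambda+1$. So it is a lower bound for $q(z)$, and the last inequality in (\ref{M}) gives $g(z)<q(z)$. $\Box$

\medskip
Let $\mathscr S$ be the support of $\xi_1$, and let $\mathscr V$ be its linear span. Since $z(1)=0$ on $\mathscr V$, $\|\cdot\|$ is a norm on this space. None of the functionals $z(j)-z(i)$, $j\neq i$, vanishes identically on $\mathscr V$.

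The following lemma is the main step. Note that its conclusion does not depend on $M$.

\begin{lemma}\label{l6}
Let $B$ be a non-empty finite union of linear subspaces of $\mathscr V$, each of codimension at least two. There is a constant $C$, depending only on the model and on $B$, with the following property. If $\mathscr D$ has $r$ elements and, for some $M<\infty$,
\begin{equation}\label{near}
\dist(Z_n,B)\leq M\quad\mbox{a.s.\ on }\{\tau>n\},\quad n\geq1,
\end{equation}
then $\min_iE_i\tau\leq Cr$ and $\max_iE_i\tau\leq e^{Cr}$.
\end{lemma}

{\bf Proof.} {\em Step 1: two kinds of blocks of observations.} This step does not involve the procedure. Let $\Sigma$ be the set of finite sums of points of $\mathscr S$, and let $K$ be the convex cone generated by $\mathscr S$. The interior of $K$ in $\mathscr V$ is non-empty and dense in $K$.

Suppose that an open cone $O\subset\mathscr V$ meets $K$, and that $H$ is a finite union of proper subspaces of $\mathscr V$. Then the open cone $O\setminus H$ also meets $K$, so it contains a combination of points of $\mathscr S$ with positive rational coefficients. Clearing denominators, we see that $O\setminus H$ contains a point of $\Sigma$.

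We use this twice. First, choose $u\in\Sigma\setminus B$ with pairwise distinct coordinates, and let $u(m)$ be the smallest of them. The open cone $\{z\in\mathscr V: z(m)>z(j)\mbox{ for all }j\neq m\}$ meets $K$, by the law of large numbers under $P_m$. The set $B+\mathbb Ru$ is a finite union of proper subspaces, by the assumption on codimension. So we can choose $u'\in\Sigma$ in that cone and outside $B+\mathbb Ru$.

The segment joining $u$ and $u'$ does not meet $B$. Hence there is $\eta>0$ such that
\begin{equation}\label{escape}
\dist(au+bu',B)\geq2\eta(a+b),\qquad a,b\geq0.
\end{equation}
Decreasing $\eta$, we may suppose that the $m$-th coordinate is the smallest for all vectors within distance $\eta$ of $u$, and the largest for all vectors within distance $\eta$ of $u'$.

Write $u=y_1+\dots+y_{n'}$ with $y_s\in\mathscr S$. We say that $n'$ consecutive increments form an {\em ascending block} if the $s$-th of them is within $\eta/n'$ of $y_s$, for all $s$. {\em Descending blocks} are defined in the same way, starting from $u'$. Both kinds have positive probability. There is a constant $D$ that bounds the norms of all partial sums within a block of either kind.

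From now on, $v$ and $c_l$ refer to the problem with $i=m$. By Lemma \ref{l2}, a complete ascending block cannot decrease $v$, and a complete descending block cannot increase it. At any time during a block, $v$ differs from its value at the start of the block by at most $AD$.

{\em Step 2: the value stays near $r$ levels.} Let
$$
F=\bigcup_{l\in\mathscr D}[c_l-2AD,\;c_l+A+2AD].
$$
We claim that
\begin{equation}\label{levels}
v(Z_n)\in F\quad\mbox{a.s.\ on }\{\tau>n\},\quad n\geq1.
\end{equation}
Suppose not. Then, for some $n\geq1$ and $M'<\infty$, the event $G=\{\tau>n,\ v(Z_n)\notin F,\ \|Z_n\|\leq M'\}$ has positive probability. Put $v_0=v(Z_n)$. Let $G_N\subset G$ be the event that the increments after time $n$ begin with $N$ successive blocks of the following kinds: a block is ascending if $v\leq v_0$ at its start, and descending otherwise. By independence, $G_N$ has positive probability for every $N$.

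By induction, on $G_N$ we have $|v-v_0|\leq AD$ at the end of each block, and so $|v-v_0|\leq2AD$ at all intermediate times. Since $v_0\notin F$, the value never enters any of the intervals $[c_l,c_l+A]$. By (\ref{stop}), the procedure a.s.\ continues beyond the $N$-th block.

At the end of that block, the walk is within $\eta N$ of $Z_n+au+bu'$ for some $a,b\geq0$ with $a+b=N$. By (\ref{escape}), its distance from $B$ is at least $\eta N-M'$. For large $N$ this contradicts (\ref{near}), and (\ref{levels}) is proved.

{\em Step 3: the bound under $P_m$.} Choose $R$, depending only on the model and on $m$, such that $E_m[A\|\xi_1\|;\,A\|\xi_1\|>R]\leq1/2$. Let $F'$ be the closed $R$-neighborhood of $F$, and let $\varphi(t)$ be the Lebesgue measure of $F'\cap(-\infty,t]$. Then
$$
0\leq\varphi\leq\Phi,\qquad\mbox{where}\quad\Phi=r(A+4AD+2R).
$$

Let $n\geq1$ and $\tau>n$. Compare the increments $v(Z_{n+1})-v(Z_n)$ and $\varphi(v(Z_{n+1}))-\varphi(v(Z_n))$. By (\ref{levels}), they coincide if $A\|\xi_{n+1}\|\leq R$. In any case they differ by at most $A\|\xi_{n+1}\|$, because $t-\varphi(t)$ is Lipschitz with constant $1$. By (\ref{bell}) and (\ref{cont}), the first increment has conditional mean $-1$ under $P_m$. So the second has conditional mean at most $-1/2$. Summing the second increments up to $\min\{\tau,n+N\}$ and letting $N\to\infty$, we get
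\begin{equation}\label{resid}
E_m[(\tau-n)^+\,|\,\mathscr F_n]\leq2\Phi,\qquad n\geq1.
\end{equation}
In particular, $E_m\tau\leq1+2\Phi$.

{\em Step 4: the other hypotheses.} Let $N=\lceil4\Phi\rceil$. By (\ref{resid}), $P_m(\tau\leq n+N\,|\,\mathscr F_n)\geq1/2$. Given $\mathscr F_n$, this event depends on $N$ observations only. By the data processing inequality, for $j\neq m$,
$$
NI_{mj}\geq\frac12\log\frac1{P_j(\tau\leq n+N\,|\,\mathscr F_n)}-\log2.
$$
Thus $P_j(\tau\leq n+N\,|\,\mathscr F_n)\geq e^{-2NI_{mj}}/4$ for all $n\geq1$, and hence $E_j\tau\leq1+4Ne^{2NI_{mj}}$. Since $\Phi/r$ depends only on the model and on $B$, the lemma follows. $\Box$

\section{\normalsize EXISTENCE OF UNIFORMLY OPTIMAL PROCEDURES}\label{s4}

We can now prove the main result. It involves no loss function and no particular form of restrictions.

\begin{theorem}\label{t1}
{\rm i)} Let the model be paired, with $Y$ as in {\rm(\ref{pair})}, and let $a<0<b$. Let $\tau$ be the first $n$ such that $Y(X_1)+\dots+Y(X_n)\notin(a,b)$, and let $\delta$ be any decision whose value determines the side of exit. Then $(\tau,\delta)$ is uniformly fastest.

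{\rm ii)} Let the model not be paired, as is the case whenever $k$ is odd. Then there is a constant $C$, depending only on the model, such that every uniformly fastest procedure with at most $r$ decisions satisfies
\begin{equation}\label{main}
\min_iE_i\tau\leq Cr,\qquad\max_iE_i\tau\leq e^{Cr}.
\end{equation}
\end{theorem}

{\bf Proof.} i) Fix $i$ and let $j$ be its partner. Grouping the decisions by the side of exit turns $(\tau,\delta)$ into an SPRT of $f_i$ against $f_j$. The same grouping turns any procedure $(\tau',\delta')$ with the same operating characteristic into a test with the same two error probabilities. By the Wald--Wolfowitz theorem, $E_i\tau\leq E_i\tau'$.

ii) Remove from $\mathscr D$ the decisions of probability zero. By Lemma \ref{l1}, the results of Section 3 apply.

For each map $\kappa$ of $\{1,\dots,k\}$ into itself without fixed points, consider on $\mathscr V$ the seminorm
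$$
|z|_\kappa=\max_i|z(\kappa(i))-z(i)|,
$$
and let $B_\kappa$ be its kernel. If $B_\kappa$ had codimension at most one, the non-zero functionals $z(\kappa(i))-z(i)$ would all be proportional on $\mathscr V$. Evaluating them at $\xi_1$, we would find that the model is paired. So every $B_\kappa$ has codimension at least two.

Let $B=\bigcup_\kappa B_\kappa$. We have $\iota(z)=\min_\kappa|z|_\kappa$. Since all norms on $\mathscr V/B_\kappa$ are equivalent, $\dist(z,B)$ is bounded by a constant multiple of $\iota(z)$ on $\mathscr V$. Hence Lemma \ref{l5} gives (\ref{near}), and Lemma \ref{l6} gives (\ref{main}). $\Box$

\begin{corollary}\label{cor}
The following statements are equivalent.

{\rm i)} For every $\alpha>0$ there are bounds $\alpha_{il}\in(0,\alpha)$ for which the class {\rm(\ref{c1})} contains a uniformly optimal test.

{\rm ii)} The model is paired.
\end{corollary}

{\bf Proof.} By (\ref{wald}), the average sample numbers of tests tend to infinity as the error probabilities tend to zero. So i) is incompatible with (\ref{main}) for $r=k$, and therefore implies ii).

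Conversely, let the model be paired. If $j$ is the partner of $i$, then $s_iE_jY(X_1)=I_{ji}>0$ and $s_iE_iY(X_1)=-I_{ij}<0$. Thus each pair has one member in $\Theta^+=\{i:E_iY(X_1)>0\}$ and one in its complement $\Theta^-$.

Take the stopping time of Theorem \ref{t1} with $a=-b$. Accept the most likely member of $\Theta^+$ after an upper exit, and the most likely member of $\Theta^-$ after a lower exit. As $b\to\infty$, we have $\tau\to\infty$, and by the strong law of large numbers the decision is $P_i$-a.s.\ equal to $i$ for all large $b$. So the error probabilities tend to zero. For large $b$ they are positive, by (\ref{LR}), and we take them as the bounds $\alpha_{il}$.

Under each hypothesis, any test satisfying (\ref{c1}) chooses the wrong one of the sets $\Theta^\pm$ with no greater probability than our test does. The Wald--Wolfowitz theorem, applied to each pair, shows that our test is uniformly optimal. $\Box$

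\begin{remark}\rm
For $k$ equally spaced normal means with a common variance, statement i) of Corollary \ref{cor} holds if and only if $k$ is even. For the means $-3,-1,1,3$ it holds, and it fails if any one of them is moved slightly.
\end{remark}

\begin{remark}\rm
Theorem \ref{t1} also covers finite composite hypotheses, selection problems and indifference zones. By (\ref{wald}), if the model is not paired and $\mathscr D$ is fixed, a uniformly fastest procedure cannot distinguish even two of the distributions with arbitrarily small errors. For instance, given any third distribution for which (\ref{KL}) holds, a test of two simple hypotheses with sufficiently small errors cannot be optimal under both hypotheses and also solve the modified Kiefer--Weiss problem at that distribution.
\end{remark}

\begin{remark}\rm
The order of the first bound in (\ref{main}) is exact. For Bernoulli trials, take $r-1$ observations and report the number of successes. This procedure has $r$ decisions and attains equality in the first inequality of (\ref{wald}), so it is uniformly fastest in every finite Bernoulli model.
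\end{remark}

The tests constructed in Corollary \ref{cor} depend on the possibility of bounding each $p_{il}$ separately. In the other three classes there are no exceptional models.

\begin{theorem}\label{t2}
Let $k\geq3$, and let a test be uniformly optimal in one of the classes {\rm(\ref{c2})}, {\rm(\ref{c3})}, {\rm(\ref{c4})}.

{\rm i)} Then $\max_iE_i\tau$ is bounded by a constant depending only on the model. Consequently, for all sufficiently small bounds these classes contain no uniformly optimal test.

{\rm ii)} If the difference between the second largest and the smallest coordinate of $\xi_1$ is not essentially bounded, then $\tau=1$ a.s.
\end{theorem}

{\bf Proof.} By Lemma \ref{l1}, the test minimizes each $L_i$. The matrix $\lambda^{(i)}$ has zero diagonal, and its other entries have the form $\nu_j$, $\nu_lw_{jl}$ or $\nu w_{jl}$, respectively, where the numbers $\nu$ depend on $i$.

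Suppose that $\tau>1$ with positive probability. We first show that all off-diagonal entries are positive. No column of $\lambda^{(i)}$ vanishes, since otherwise $g^{(i)}=0<q^{(i)}$, contrary to (\ref{cont}). This settles the classes (\ref{c3}) and (\ref{c4}). For (\ref{c2}), it shows that some $\nu_s>0$. In this case
$$
g^{(i)}_l(z)=\sum_j\nu_je^{z(j)-z(i)}-\nu_le^{z(l)-z(i)}.
$$
If $\nu_l=0$, then $g_l^{(i)}>g_s^{(i)}$ everywhere, and by (\ref{stop}) the decision $l$ has probability zero. This contradicts $\alpha_l<1$.

By Lemma \ref{l4} and (\ref{stop}), a.s.\ on $\{\tau\geq n\}$ there is $l$ such that $h_l^{(i)}(Z_n)\leq Ae^{M_0}$ for all $i$. Take $i$ for which $Z_n(i)$ is smallest. Then
$$
Z_n(j)-Z_n(i)\leq M_1=\max\{0,\log(Ae^{M_0}/\varepsilon)\}\quad\mbox{for all } j\neq l.
$$
So the second largest coordinate of $Z_n$ exceeds the smallest by at most $M_1$. For $n=1$ this is incompatible with the assumption of ii), which proves ii).

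Together with Lemma \ref{l4} i), it also gives $\|Z_n\|\leq M_0+M_1$ a.s.\ on $\{\tau>n\}$. Finally, $\dim\mathscr V\geq2$, since otherwise all log-likelihood ratios would be proportional and each hypothesis would have $k-1\geq2$ partners. Lemma \ref{l6} with $B=\{0\}$ gives the bound in i), and (\ref{wald}) gives its consequence. $\Box$

\begin{remark}\rm
The assumption of ii) holds for any $k\geq3$ members of a one-parameter exponential family with an unbounded natural statistic, such as the normal, Poisson and exponential families. For these, the classes (\ref{c2})--(\ref{c4}) contain no uniformly optimal test at {\em any} error levels, unless a single observation already meets the restrictions.
\end{remark}

\section{\normalsize NEARLY UNIFORMLY OPTIMAL TESTS}\label{s5}

In this section, we measure by how much uniform optimality can fail in the class (\ref{c1}). Let $N_i$ be the infimum of $E_i\tau$ in this class, and let
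$$
\Delta=\inf\max_i\,(E_i\tau-N_i),
$$
where the infimum is over the same class. Let $\overline\alpha$ and $\underline\alpha$ be the largest and the smallest of the $\alpha_{il}$.

\begin{theorem}\label{t3}
{\rm i)} For every model and all bounds $\alpha_{il}$,
\begin{equation}\label{upper}
\Delta\leq k\overline\alpha\,n_0,\qquad\mbox{where}\quad n_0=\lceil2\log\underline\alpha/\log\rho\rceil.
\end{equation}

{\rm ii)} Let $k=3$, let $f_j(x)=\exp\{\theta_jx-\psi(\theta_j)\}$ with $\theta_1<\theta_2<\theta_3$, and let all $\alpha_{il}=\alpha$. Then
\begin{equation}\label{lower}
\liminf_{\alpha\to0}\frac{\Delta}{\alpha\log(1/\alpha)}\geq\frac1{\min\{I_{12},I_{32}\}}.
\end{equation}
Thus, in this case, $\Delta$ is of exact order $\alpha\log(1/\alpha)$.
\end{theorem}

{\bf Proof.} i) We run $k$ tests in parallel, as is done with one-sided SPRTs in \cite{Arm,Lor77}. For each $i$, take a test $(\tau_i,\delta_i)$ of the class with $E_i\tau_i$ close to $N_i$, and define a new test as follows.

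With probability $\underline\alpha$, use the maximum likelihood test based on $n_0$ observations. Otherwise, apply all $k$ tests to the same observations, stop at the first $n\leq n_0$ such that $\tau_l=n$ and $\delta_l=l$ for some $l$, and accept such an $l$. If there is no such $n$, use the maximum likelihood decision at time $n_0$.

Since $\rho^{n_0}\leq\underline\alpha^2$, the error probabilities of this test are at most $(1-\underline\alpha)\alpha_{il}+\underline\alpha^2\leq\alpha_{il}$. Its sample size never exceeds $n_0$. It does not exceed $\tau_i$ if the second option is chosen and $\delta_i=i$. Hence
$$
E_i\tau\leq E_i\tau_i+n_0\big(\underline\alpha+(k-1)\overline\alpha\big),
$$
and (\ref{upper}) follows.

ii) Let $\ell=\log(1/\alpha)$. By i), for each $\alpha$ we can choose a test of the class with
\begin{equation}\label{chosen}
\max_i\,(E_i\tau-N_i)\leq\Delta+\alpha=O(\alpha\ell).
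\end{equation}
Write $\theta_2=t\theta_1+(1-t)\theta_3$, $0<t<1$. Since $\psi$ is convex,
\begin{equation}\label{conv}
Z_n(1)-Z_n(3)\leq\frac{Z_n(2)-Z_n(3)}t,\qquad Z_n(3)-Z_n(1)\leq\frac{Z_n(2)-Z_n(1)}{1-t}.
\end{equation}

For $i=1$ and $i=3$, take the multipliers of Lemma \ref{l1} ii), and let $\Lambda_i$ be their sum. Then $q^{(i)}(0)=N_i+\alpha\Lambda_i$. The maximum likelihood test with $n_1=\lceil\log(\alpha/2)/\log\rho\rceil$ observations shows that $q^{(i)}(0)\leq n_1+\alpha\Lambda_i/2$. Therefore
$$
\Lambda_i\leq\overline\Lambda=2n_1/\alpha=\alpha^{-1+o(1)}.
$$
By (\ref{bell}), Lemma \ref{l2} and (\ref{wald}),
\begin{equation}\label{v0}
v^{(i)}(0)\geq N_i-1-A\gamma\geq(1+o(1))\,\ell/I_{i2}.
\end{equation}
Also, $E_i\tau-N_i=L_i(\tau,\delta)-q^{(i)}(0)+\sum_{j\neq l}\lambda^{(i)}_{jl}(\alpha-p_{jl})$. Using (\ref{regret}) and dropping non-negative terms, we obtain
\begin{equation}\label{reg3}
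E_i\tau-N_i\geq E_i\big[(g^{(i)}_3-v^{(i)})(Z_\tau);\,\delta=3\big]+\sum_{j=1}^2\lambda^{(i)}_{j3}(\alpha-p_{j3}).
\end{equation}

{\em The problem with $i=3$.} Let $\lambda^*=\lambda^{(3)}_{23}$ and $a=\log\max\{\lambda^*,\overline\Lambda^{\,t}\}$. At the first time when $Z_n(3)-Z_n(2)\geq a$, we have $g_3^{(3)}(Z_n)\leq2$ by (\ref{conv}). By the elementary renewal theorem, $v^{(3)}(0)\leq(1+o(1))a/I_{32}$. Comparing this with (\ref{v0}) and recalling that $t<1$, we find that
$$
\lambda^*=\alpha^{-1+o(1)}.
$$

Let $G_1$ be the part of $\{\delta=3\}$ on which $\lambda^*e^{Z_\tau(2)-Z_\tau(3)}>2A$, and let $G_2$ be the rest of $\{\delta=3\}$. On $G_1$, (\ref{stopb}) gives $(g_3^{(3)}-v^{(3)})(Z_\tau)\geq\lambda^*e^{Z_\tau(2)-Z_\tau(3)}/4$. So $\lambda^*P_2(G_1)=O(\alpha\ell)$, by (\ref{LR}), (\ref{chosen}) and (\ref{reg3}). On $G_2$, (\ref{conv}) gives $e^{Z_\tau(1)-Z_\tau(3)}\leq(2A/\lambda^*)^{1/t}$. Together with the restrictions (\ref{c1}), this yields
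\begin{equation}\label{G}
P_1(G_1)\leq\alpha,\quad P_2(G_1)\leq\alpha^{2+o(1)},\quad P_1(G_2)\leq\alpha^{1/t+o(1)},\quad P_2(G_2)\leq\alpha.
\end{equation}

{\em The problem with $i=1$.} We now omit the superscript. By (\ref{LR}), $E_1[g_3(Z_\tau);\delta=3]=\lambda_{13}p_{13}+\lambda_{23}p_{23}$. Since $\lambda_{13}+\lambda_{23}=g_3(0)\geq v(0)$, it follows from (\ref{reg3}) that
\begin{equation}\label{reg1}
E_1\tau-N_1\geq\alpha v(0)-E_1[v(Z_\tau);\,\delta=3].
\end{equation}

It remains to show that the last term is $o(\alpha\ell)$. Let $x=\overline\Lambda e^{Z_\tau(2)-Z_\tau(1)}$. By (\ref{conv}) and $\overline\Lambda\geq1$, we have $g_1(Z_\tau)\leq(1+x)^{1/(1-t)}$. Adding $\log(1+x)/(1-t)$ to the first coordinate of $Z_\tau$ therefore makes $g_1$ at most $1$, and (\ref{lip}) gives
$$
v(Z_\tau)\leq1+\frac A{1-t}\log(1+x).
$$
By Jensen's inequality and (\ref{LR}), for $G\in\mathscr F_\tau$ of positive probability,
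$$
E_1[\log(1+x);G]\leq P_1(G)\log\Big(1+\frac{\overline\Lambda P_2(G)}{P_1(G)}\Big).
$$
The right-hand side increases in both $P_1(G)$ and $P_2(G)$. By (\ref{G}), it is at most $\alpha\log(1+\alpha^{o(1)})$ for $G=G_1$, and at most $\alpha^{1/t+o(1)}$ for $G=G_2$. Both bounds are $o(\alpha\ell)$.

From (\ref{chosen}), (\ref{v0}) and (\ref{reg1}) we conclude that $\Delta\geq(1+o(1))\alpha\ell/I_{12}$. Interchanging the first and the third hypotheses, we get (\ref{lower}). $\Box$

\begin{remark}\rm
Compared with Lorden's theorem \cite{Lor77}, the bound (\ref{upper}) holds for arbitrary prescribed error bounds, needs no second moments, and gives a rate. By (\ref{lower}), this rate is the best possible already for the three normal means of the Sobel--Wald setting. On the other hand, Lorden's test is explicit, whereas ours is assembled from solutions of $k$ separate problems of the type treated in \cite{Nov10}.
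\end{remark}

\begin{remark}\rm
The proof of (\ref{upper}) uses independence only in the choice of $n_0$. The bound remains true for the general processes of \cite{Nov10} if $n_0$ is any sample size at which some non-sequential test has all its error probabilities at most $\underline\alpha^2$. The other results of this article are proved for independent and identically distributed observations only.
\end{remark}

\small
\renewcommand{\refname}{\normalsize REFERENCES}
\begin{thebibliography}{99}

\bibitem{Arm} P. Armitage: Sequential analysis with more than two alternative hypotheses, and its relation to discriminant function analysis. J. Roy. Statist. Soc. Ser. B {\it 12} (1950), 137--144.

\bibitem{BT} J. Bartroff and A.\,G. Tartakovsky: Beyond boundaries: Gary Lorden's groundbreaking contributions to sequential analysis. arXiv:2403.18782, 2024.

\bibitem{BW} D.\,L. Burkholder and R.\,A. Wijsman: Optimum properties and admissibility of sequential tests. Ann. Math. Statist. {\it 34} (1963), 1--17.

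\bibitem{DTV} V.\,P. Dragalin, A.\,G. Tartakovsky, and V.\,V. Veeravalli: Multihypothesis sequential probability ratio tests -- Part I: Asymptotic optimality. IEEE Trans. Inform. Theory {\it 45} (1999), 2448--2461.

\bibitem{Gir} M.\,A. Girshick: Contributions to the theory of sequential analysis. I. Ann. Math. Statist. {\it 17} (1946), 123--143.

\bibitem{Lec} J.\,A. Lechner: Optimality and the OC curve for the Wald SPRT. J. Amer. Statist. Assoc. {\it 59} (1964), 464--468.

\bibitem{LS} J. Liu and Y. Song: Sequential multiple testing: A second-order asymptotic analysis. arXiv:2603.04685, 2026.

\bibitem{Lor77} G. Lorden: Nearly-optimal sequential tests for finitely many parameter values. Ann. Statist. {\it 5} (1977), 1--21.

\bibitem{Lor80} G. Lorden: Structure of sequential tests minimizing an expected sample size. Z. Wahrsch. Verw. Gebiete {\it 51} (1980), 291--302.

\bibitem{Nov09} A. Novikov: Optimal sequential multiple hypothesis tests. Kybernetika {\it 45} (2009), 309--330.

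\bibitem{Nov10} A. Novikov: Optimal sequential procedures with Bayes decision rules. Kybernetika {\it 46} (2010), 754--770. Statement numbers refer to the preprint arXiv:0812.0159.

\bibitem{Nov22} A. Novikov: A numerical approach to sequential multi-hypothesis testing for Bernoulli model. arXiv:2212.05151, 2022.

\bibitem{Sim} G. Simons: Lower bounds for average sample number of sequential multihypothesis tests. Ann. Math. Statist. {\it 38} (1967), 1343--1364.

\bibitem{SW} M. Sobel and A. Wald: A sequential decision procedure for choosing one of three hypotheses concerning the unknown mean of a normal distribution. Ann. Math. Statist. {\it 20} (1949), 502--522.

\bibitem{WW} A. Wald and J. Wolfowitz: Optimum character of the sequential probability ratio test. Ann. Math. Statist. {\it 19} (1948), 326--339.

\end{thebibliography}

\end{document}
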